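\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\B{\mathcal{B}}
\def\m{\mathfrak{m}}
\def\f{\varphi}
\def\ldim{\underline{\mathrm{dim}}}
\def\udim{\overline{\mathrm{dim}}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Tangent Line Approach to Weighted R\'enyi Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\'Smieja and Tabor proved that the weighted and the classical R\'enyi entropy of order $\alpha\in(0,\infty)\setminus\{1\}$ coincide for every family of measurable sets in a probability space. We give a short, self-contained proof of this theorem in full generality. One estimate yields both inequalities between the entropies. It needs no majorization theorem, only the fact that a concave function lies below its tangents.

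The same estimate recovers their bounds for finite mixtures of sources with finite entropy or finite upper entropy dimension.
\end{abstract}

\section{Introduction.}

In lossy compression the admissible error can be described by a family $\Q$ of measurable sets: points may share a code only if they lie in a common member of $\Q$. The infimum of the R\'enyi entropy \cite{Re} over deterministic codings is the classical entropy of $\Q$, and the infimum over random codings is its weighted entropy. The main theorem of \'Smieja and Tabor \cite[Theorem 3.1]{ST} says that these numbers are equal for every order $\alpha\in(0,\infty)\setminus\{1\}$.

Their proof consists of two different arguments. To pass from a partition to a random coding, they merge cells and use the subadditivity or superadditivity of $t^\alpha$. To pass back, they order the sets by weight, make them disjoint and compare partial sums. They then apply the Hardy--Littlewood--P\'olya theorem, which first has to be extended to infinite sequences \cite[Appendix A]{Sm}. The same scheme is used for Shannon entropy in \cite{Sm} and for general entropy functions in \cite{Sg}. One could also regard a random coding as a mixture of deterministic ones (compare \cite{SLY}) and apply Jensen's inequality. On a general space this calls for Radon--Nikodym densities and a measurable family of partitions, and it gives only one of the two inequalities. For finite alphabets and $\alpha<1$, the optimality of deterministic coding also appears in \cite[Proposition 1]{Ku}.

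This paper simplifies the proof in two ways. First, we allow a set of $\Q$ to be used repeatedly. Partitions and random codings then become objects of one kind, and a single construction turns any such object into one that is both a partition and a random coding. Hence the two inequalities have the same proof. Second, we compare the entropies term by term with the help of a tangent line. This removes the majorization theorem, its infinite extension and the comparison of partial sums. The proof is given in Proposition \ref{key} and Theorem \ref{main}. The last two sections, on which it does not depend, recover the applications from \cite{ST} (Theorems \ref{mix} and \ref{dimension}).

The ingredients have known sources. The ordered disjoint sets are those of \cite{Sm,ST}. The tangent inequality is also the first step in the usual proof of the Hardy--Littlewood--P\'olya theorem (for which see \cite{Ni}); that proof continues with summation by parts, which is not needed here. Sending each point to its cheapest code and then updating the costs is the descent step of entropy-constrained quantization \cite{CLG}. Our contribution is the short argument assembled from them. None of the cited results is used in the proofs.

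\section{Basic definitions and observations.}

Throughout, $(X,\Sigma,\mu)$ is a probability space, $\Q\subset\Sigma$ is an arbitrary, possibly uncountable, family and $\alpha\in(0,\infty)\setminus\{1\}$. We put $\inf\emptyset=\infty$ and $\log_2\infty=\infty$.

\subsection{Classical and weighted R\'enyi entropy.}

The definitions in this subsection follow \cite{ST}. A \emph{$\mu$-partition} is a countable family $\P\subset\Sigma$ of disjoint sets which covers $X$ up to a $\mu$-null set. It is \emph{$\Q$-acceptable}, written $\P\prec\Q$, if each of its cells lies in a member of $\Q$.

\begin{definition}
The \emph{R\'enyi entropies} of a $\mu$-partition $\P$ and of the family $\Q$ are
\begin{align*}
h_\alpha(\mu;\P)&:=\frac{1}{1-\alpha}\log_2\sum_{P\in\P}\mu(P)^\alpha,\\
H_\alpha(\mu;\Q)&:=\inf\{h_\alpha(\mu;\P):\P\text{ is a $\mu$-partition},\ \P\prec\Q\}.
\end{align*}
\end{definition}

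Let $W(\mu;\Q)$ consist of all families $\m=(\m_Q)_{Q\in\Q}$ of measures on $\Sigma$ such that $\m_Q(X\setminus Q)=0$ for each $Q$ and $\sum_{Q\in\Q}\m_Q=\mu$. Such a family describes a random coding: $\m_Q(A)$ is the probability that the point falls in $A$ and receives the code $Q$.

\begin{definition}
The \emph{weighted R\'enyi entropies} of $\m\in W(\mu;\Q)$ and of the family $\Q$ are
\begin{align*}
h^W_\alpha(\mu;\m)&:=\frac{1}{1-\alpha}\log_2\sum_{Q\in\Q}\m_Q(X)^\alpha,\\
H^W_\alpha(\mu;\Q)&:=\inf\{h^W_\alpha(\mu;\m):\m\in W(\mu;\Q)\}.
\end{align*}
\end{definition}

\subsection{Common form of the two codings.}

\begin{definition}
A \emph{$\Q$-splitting} of $\mu$ is a finite or countable family of nonzero measures $\nu_i$ with $\sum_i\nu_i=\mu$, together with sets $Q_i\in\Q$, \emph{not necessarily distinct}, such that $\nu_i(X\setminus Q_i)=0$. Its entropy is
$$
h_\alpha(\nu):=\frac{1}{1-\alpha}\log_2\sum_i\nu_i(X)^\alpha .
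$$
\end{definition}

Directly from the definitions we get:

\begin{observation}\label{both}
For a $\mu$-partition $\P\prec\Q$, the nonzero restrictions $\mu|_P$, $P\in\P$, form a $\Q$-splitting with entropy $h_\alpha(\mu;\P)$. For $\m\in W(\mu;\Q)$, the nonzero measures $\m_Q$ (countably many, as their masses add up to $1$) form a $\Q$-splitting with entropy $h^W_\alpha(\mu;\m)$.
\end{observation}

To treat $\alpha<1$ and $\alpha>1$ together we put
$$
\f(t):=\frac{t^\alpha}{1-\alpha}\quad\text{for } t\in[0,1].
$$
In both cases the R\'enyi entropy of a probability vector $(p_i)$ is an increasing function of $\sum_i\f(p_i)$. Since $\f''(t)=-\alpha t^{\alpha-2}<0$, the function $\f$ is concave and lies below its tangents:

\begin{observation}\label{tangent}
The derivative $\f'$ decreases on $(0,1]$. For $x\in(0,1]$ and $y\in[0,1]$,
$$
\f(y)\le\f(x)+\f'(x)(y-x)=x^\alpha+\f'(x)\,y,
$$
with equality when $y=x$.
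\end{observation}

\section{Equality of classical and weighted R\'enyi entropy of order $\alpha$.}

Given a splitting, we send each point to the heaviest piece whose set contains it. This does not increase the entropy, and the result is a coding of both kinds.

\begin{prop}\label{key}
For every $\Q$-splitting $\nu$ of $\mu$ there are a $\mu$-partition $\P\prec\Q$ and $\m\in W(\mu;\Q)$ such that
$$
h_\alpha(\mu;\P)=h^W_\alpha(\mu;\m)\le h_\alpha(\nu).
$$
\end{prop}

\begin{proof}
The masses $x_i:=\nu_i(X)$ are positive and add up to $1$, so we may number them so that $x_1\ge x_2\ge\cdots$. Put
$$
P_j:=Q_j\setminus\bigcup_{i<j}Q_i .
$$
The complement of $\bigcup_jP_j=\bigcup_jQ_j$ is null for every $\nu_i$, hence for $\mu$. Thus the nonempty $P_j$ form a $\mu$-partition $\P\prec\Q$. If $Q_j$ repeats an earlier set, then $P_j$ is empty. We may therefore define $\m_{Q_j}:=\mu|_{P_j}$ for nonempty $P_j$, and $\m_Q:=0$ for all other $Q\in\Q$. Then $\m\in W(\mu;\Q)$ and $h^W_\alpha(\mu;\m)=h_\alpha(\mu;\P)$.

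If $\nu_i(P_j)>0$, then $P_j$ meets $Q_i$. Hence $j\le i$, so $x_j\ge x_i$ and $\f'(x_j)\le\f'(x_i)$. Using Observation \ref{tangent} and $\mu(P_j)=\sum_i\nu_i(P_j)$, we obtain
\begin{align*}
\sum_j\f(\mu(P_j))
&\le\sum_jx_j^\alpha+\sum_{i,j}\f'(x_j)\,\nu_i(P_j)\\
&\le\sum_ix_i^\alpha+\sum_{i,j}\f'(x_i)\,\nu_i(P_j)
=\sum_i\f(x_i),
\end{align*}
where the last step uses $\sum_j\nu_i(P_j)=x_i$. The order of summation is immaterial. Indeed, for $\alpha<1$ all terms are nonnegative (the value $\infty$ is allowed), and for $\alpha>1$ all series converge absolutely, because $t^\alpha\le t$ and $\f'$ is bounded on $(0,1]$. Hence $h_\alpha(\mu;\P)\le h_\alpha(\nu)$.
\end{proof}

Both halves of the theorem of \'Smieja and Tabor now follow.

\begin{theo}\label{main}
For every probability space $(X,\Sigma,\mu)$, every $\Q\subset\Sigma$ and every $\alpha\in(0,\infty)\setminus\{1\}$,
$$
H^W_\alpha(\mu;\Q)=H_\alpha(\mu;\Q).
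$$
\end{theo}

\begin{proof}
Let $S\in[0,\infty]$ be the infimum of $h_\alpha(\nu)$ over all $\Q$-splittings of $\mu$. Each of the two entropies is at least $S$ by Observation \ref{both}, and at most $S$ by Proposition \ref{key}.
\end{proof}

\begin{remark}
The Shannon case \cite[Theorem II.1]{Sm} has the same proof. Take $\f(t)=t-t\ln t$, with $\f(0)=0$. Then $\sum_i\f(p_i)$ is $1$ plus the Shannon entropy in natural units, Observation \ref{tangent} holds with $\alpha=1$, and all terms in the estimate are nonnegative.
\end{remark}

\section{Application to the mixture of sources.}

Since splittings allow repetitions, Proposition \ref{key} applies directly to partitions taken from several sources. This gives \cite[Theorem 4.1]{ST}. From now on $\mu=\sum_{k=1}^na_k\mu_k$, where the $\mu_k$ are probability measures, $a_k>0$ and $\sum_ka_k=1$. We write $g(x):=2^{(1-\alpha)x}$.

\begin{theo}\label{mix}
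Let $H_k:=H_\alpha(\mu_k;\Q)$. If some $H_k$ is infinite, then so is $H_\alpha(\mu;\Q)$. If all $H_k$ are finite, then
\begin{equation}\label{bounds}
g^{-1}\Big[\sum_{k=1}^na_k\,g(H_k)\Big]\le H_\alpha(\mu;\Q)\le g^{-1}\Big[\sum_{k=1}^na_k^\alpha\,g(H_k)\Big].
\end{equation}
\end{theo}

\begin{proof}
A $\mu$-partition $\P\prec\Q$ is a $\mu_k$-partition for every $k$. Concavity gives $\f(\mu(P))\ge\sum_ka_k\f(\mu_k(P))$, and summing over $P\in\P$ we get
$$
h_\alpha(\mu;\P)\ge g^{-1}\Big[\sum_ka_k\,g\big(h_\alpha(\mu_k;\P)\big)\Big].
$$
The right side is nondecreasing in each $h_\alpha(\mu_k;\P)$. This proves the lower bound and, for $\alpha<1$, the claim about infinite values. For $\alpha>1$ every partition has finite entropy. So $H_k=\infty$ means that there is no $\Q$-acceptable $\mu_k$-partition, and then there is no $\Q$-acceptable $\mu$-partition either.

Now let all $H_k$ be finite and choose $\mu_k$-partitions $\P_k\prec\Q$. The nonzero measures $a_k\mu_k|_P$, where $1\le k\le n$ and $P\in\P_k$, form a $\Q$-splitting $\nu$ of $\mu$. By Proposition \ref{key},
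$$
H_\alpha(\mu;\Q)\le h_\alpha(\nu)=g^{-1}\Big[\sum_ka_k^\alpha\,g\big(h_\alpha(\mu_k;\P_k)\big)\Big].
$$
Letting $h_\alpha(\mu_k;\P_k)\to H_k$ for each $k$ gives the upper bound.
\end{proof}

\section{Application to R\'enyi entropy dimension.}

Let $X$ be a metric space, let $\Sigma$ contain its Borel sets, and let $\B_\delta$ be the family of closed balls of radius $\delta$.

\begin{definition}
The \emph{upper} and \emph{lower R\'enyi entropy dimensions} $\udim_\alpha(\mu)$ and $\ldim_\alpha(\mu)$ are the upper and lower limits of $H_\alpha(\mu;\B_\delta)/(-\log_2\delta)$ as $\delta\to0$.
\end{definition}

The two sides of (\ref{bounds}) differ by an amount bounded independently of $\Q$, and this yields \cite[Theorem 5.1]{ST}.

\begin{theo}\label{dimension}
Assume that $\udim_\alpha(\mu_k)<\infty$ for $k=1,\ldots,n$. If $\alpha\in(0,1)$, then
$$
\max_k\ldim_\alpha(\mu_k)\le\ldim_\alpha(\mu)\le\udim_\alpha(\mu)\le\max_k\udim_\alpha(\mu_k).
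$$
If $\alpha\in(1,\infty)$, the same holds with $\min$ in place of $\max$.
\end{theo}

\begin{proof}
For small $\delta$ the numbers $H_k=H_\alpha(\mu_k;\B_\delta)$ are finite. Let $M_\delta$ be their maximum if $\alpha<1$ and their minimum if $\alpha>1$, so that $g(M_\delta)=\max_kg(H_k)$. With $c:=\min_k\min\{a_k,a_k^\alpha\}$, both sums in (\ref{bounds}) lie between $c\,g(M_\delta)$ and $n\,g(M_\delta)$. Therefore
$$
|H_\alpha(\mu;\B_\delta)-M_\delta|\le\frac{\log_2(n/c)}{|1-\alpha|}.
$$
It remains to divide by $-\log_2\delta$ and take upper and lower limits.
\end{proof}

\end{document}
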